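# Limits on the r-order of tangent and adjoint based methods for solving nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adjoint based rank-1 updates are known to solve $n$ nonlinear equations with r-order at least $\rho_n$, the positive root of $\rho^n(\rho-1)=1$. We ask how much more can be obtained from function values, combined with tangents and adjoints at the evaluated points. We work in exact arithmetic near a regular root with Lipschitz Jacobian. If each value and each derivative product counts as one evaluation, the supremum of the attainable orders per evaluation is exactly $\rho_n$. If an iteration uses one value, $p$ tangents and $q$ adjoints, with $p,q$ fixed, the logarithm of the best order is $(1+p+q)(\log n-\log\log n+O(1))/n$. A q-superlinear quasi-Newton method attains this expansion. The limits apply to randomized methods with unlimited memory, for almost every function from a fixed distribution. The asymptotic limit persists for entire functions.

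**Keywords:** nonlinear equations, quasi-Newton methods, adjoint based update, r-order, lower bounds

## 1 Introduction

We consider the computation of a regular root $x_*$ of $F:\mathbb R^n\to\mathbb R^n$. Newton's method pays for its quadratic convergence with a full Jacobian in each step. Quasi-Newton methods take the step $-A^{-1}F(x)$ with an approximate Jacobian $A$ instead. To improve $A$ one can use *tangents* $F'(x)u$ and *adjoints* $\sigma^TF'(x)$, which Automatic Differentiation delivers along with $F(x)$.

Schlenkrich, Griewank and Walther [SGW06, SGW10] introduced the adjoint tangent rank-1 (ATR1) update
$$A\leftarrow A+\frac{\sigma\sigma^T}{\sigma^T\sigma}\,(F'(x)-A). \tag{1}$$
Their method (B) takes the residual as the weight $\sigma$. Their method (A), a two-sided rank-1 (TR1) update, spends a tangent on the linearized residual. They proved the r-order $\rho_k$ when each step direction is a bounded combination of the $k$ preceding ones. In [GSW08] they obtained $\rho_n$ without such an assumption and described it as essentially the best order to be expected. It is also the order of the secant method with points in general position [Wol59, OR70].

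Limits on the order of scalar iterations with memory go back to [BWW73]. Maximal orders for systems are studied in [Woz74, Jan79] and, for function values and full Jacobians, in [Cas26]. For linear systems, [DEM26] bounds the required number of products with a matrix and its transpose in terms of the condition number. We know of no published limit on the r-order of methods with adjoints.

We show that $\rho_n$ is the exact limit *per evaluation*, however values, tangents and adjoints are mixed. It is not the limit *per iteration*. For large $n$, the information used by (B) permits twice the efficiency $\log\rho_n$, and that used by (A) permits three times. Both factors are best possible.

The gain has the following source. If $k$ weighted equations are linearized accurately, the steps keep the residuals close to a subspace of dimension $n-k$. Secants and tangents need to explore only this subspace. Earlier secants remain useful if each new weight is *orthogonal* to the recent residuals, which is the opposite of choice (B). One block of the Jacobian is never needed, much as in reduced Hessian methods [NO85].

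Section 2.1 states the main result, Theorem 3. Section 2.2 proves the lower bounds for the error in Theorem 4. Section 2.3 gives a method that nearly meets them, and Section 2.4 gives a quasi-Newton method built on (1). Section 3 discusses costs and evaluates the bounds, and Section 4 concludes.

## 2 The attainable r-order

### 2.1 Methods and main result

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm.

**Definition 1 (Method)** *A method makes queries numbered $t=0,1,\dots$. A query asks for a value $F(x)$, a tangent $F'(x)u$ or an adjoint $\sigma^TF'(x)$. In the last two cases, $F(x)$ must have been requested before. The kind and the arguments of each query are Borel functions of the earlier answers and a random seed.*

*The points of the value queries form the infinite sequence of iterates $x_i$, and $t_i$ is the number of the query $F(x_i)$. The method has 'type $(p,q)$' if consecutive values are separated by $p$ tangents and $q$ adjoints, in any order. We then write $b=1+p+q$.*

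Products that are not needed may be taken with zero vectors. Methods (A) and (B) have types $(1,1)$ and $(0,1)$. With $\lambda_i=\max\{0,-\log\|x_i-x_*\|\}$, the *r-order* is $\liminf\lambda_i^{1/i}$, and the *r-order per evaluation* is $\liminf\lambda_i^{1/t_i}$.

**Assumption 2** *$F$ is differentiable, $F(x_*)=0$, $J=F'(x_*)$ is non-singular, and $\|F'(x)-J\|\le L\|x-x_*\|$ for all $x$.*

Our convergence results need only this assumption. Their constants and neighborhoods depend only on $n$, the parameters of the method, and bounds for $L$, $\|J\|$ and $\|J^{-1}\|$.

For the lower bounds we use a smaller class. Given $0<\delta\le1/4$, let $\mathcal F_\delta$ consist of the $C^2$ maps $F(x)=x+G(x)$ for which $G$, $G'$ and $G''$ are bounded by $\delta$ on $\mathbb R^n$. Each has a unique root, with $\|x_*\|\le\delta$. Thus the starting data $x_0=0$ and $A_0=I$ are accurate to within $\delta$.

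We call $\rho$ *attainable* if, for some $\delta$, some method reaches r-order at least $\rho$ with positive probability on every $F\in\mathcal F_\delta$. Let $\mathcal R_n(p,q)$ be the supremum of the orders attainable with type $(p,q)$. Let $\mathcal E_n$ be the corresponding supremum per evaluation, taken over all methods.

**Theorem 3 (Optimal r-order)**

*(i) For every $n\ge1$, one has $\mathcal E_n=\rho_n$.*

*(ii) For fixed $p,q\ge0$, the numbers $\mathcal R_n=\mathcal R_n(p,q)$ satisfy*
$$2^{-q/b}(p+1)\le\liminf_{n\to\infty}\mathcal R_n^{n/b}(\mathcal R_n-1)\le\limsup_{n\to\infty}\mathcal R_n^{n/b}(\mathcal R_n-1)\le p+1. \tag{2}$$
*In particular,*
$$\log\mathcal R_n=\frac bn\,\bigl(\log n-\log\log n+O(1)\bigr). \tag{3}$$

By (3), a tangent and an adjoint contribute equally to the two leading terms. The finer estimate (2) separates them: for $q\ge1$ and large $n$, it gives $\mathcal R_n(p,q)<\mathcal R_n(p+q,0)$. The theorem is proved at the end of Section 2.3.

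### 2.2 Lower bounds for the error

We define two random elements of $\mathcal F_\delta$. Each is the identity plus a sum of independent *blocks*, and each block is uniformly distributed in the unit ball of a finite-dimensional normed space. Below, $c=c(n,\delta)>0$ is sufficiently small.

**(a) A random $C^2$ map.** Fix $\chi\in C^\infty(\mathbb R^n)$ with $\chi(y)=1$ for $\|y\|\le n$ and $\chi(y)=0$ for $\|y\|\ge2n$. For each level $k\ge0$ and each $g\in\mathbb Z^n$, take the block
$$G_{k,g}(x)=\frac{c\,4^{-k}}{(k+1)^2}\,\chi(y)\,(By+\beta),\qquad y=2^kx-g,$$
with the matrix $B$ and the vector $\beta$ uniform on $\{\|B\|+\|\beta\|\le1\}$.

The supports on one level have bounded overlap. Hence, for small $c$, the map $F$ and its partial sums belong to $\mathcal F_\delta$, and the levels $\ge k$ contribute at most $2^{-k}/4$ to $F(x)$. The root $\xi_k$ of the partial sum with levels $<k$ therefore satisfies $\|\xi_k-x_*\|\le2^{-k}/3$. Let $g_k\in\mathbb Z^n$ be nearest to $2^k\xi_k$. Then $g_k$ depends only on the levels $<k$, and
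$$\|2^kx_*-g_k\|\le\tfrac13+\tfrac12\sqrt n\le n. \tag{4}$$

**(b) A random entire map.** For each $k\ge0$, take the block
$$G_k(x)=c\,e^{-k^2}e^{-x^Tx}Q_k(x).$$
Here $Q_k$ is uniform among the real polynomial maps of degree at most $k$ that satisfy $\|Q(x)\|\le(1+\|x\|)^k$ on $\mathbb C^n$. Since $(1+\|x\|)^ke^{-\|x\|^2}\le e^{k^2/4}$, we have
$$\|G_k(x)\|\le c\,\exp\bigl(-3k^2/4+2\|\operatorname{Im}x\|^2\bigr).$$
Thus $F$ is entire, and Cauchy's estimates give $F\in\mathcal F_\delta$ for small $c$.

For $m,P\ge1$, let $\varrho(m,P)$ be the root $\rho>1$ of
$$\rho^m(\rho-1)=P\quad\text{in case (a)},\qquad(\rho^m-1)(\rho-1)=2P\quad\text{in case (b)}.$$

**Theorem 4 (Almost sure lower bound)** *Fix any method and let $F$ be drawn from (a) or (b). With probability one there is a $C<\infty$ such that*
$$\|x_i-x_*\|\ge\exp\bigl(-C\varrho(n,1)^{t_i}\bigr)\quad\text{for all }i.$$
*If the method has type $(p,q)$ and $n\ge b$, then also*
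$$\|x_i-x_*\|\ge\exp\bigl(-C\varrho(\lfloor n/b\rfloor,p+1)^{i}\bigr)\quad\text{for all }i.$$

The exceptional null set may depend on the method, but the distributions do not. The proof combines two known devices: perturbations that preserve all answers, as in [BWW73], and the conditional law of a random instance, as in [DEM26].

**Lemma 5 (Anti-concentration)** *Let $G$ be uniform in the unit ball $\mathcal B$ of an $N$-dimensional normed space of maps. Suppose $F=F^0+G\in\mathcal F_{1/4}$ for all $G\in\mathcal B$. Fix the seed of a method, and suppose that its first $t$ answers determine the following measurably:*

- *a number $r>0$,*
- *an affine function $\ell$ with unit gradient $w$,*
- *a scalar function $\psi$ with $w\psi\in\mathcal B$, such that adding $w\psi$ to $F$ changes none of these answers.*

*Then, for $0<\varepsilon<1$,*
$$\Pr\bigl(|\ell(x_*)|<r\ \text{ and }\ |\psi(x_*)|\ge r/\varepsilon^2\bigr)\le(N+2)\varepsilon.$$

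**Proof:** Given the earlier answers, each answer is an affine function of $G$. By induction and Fubini's theorem, the conditional law of $G$ is uniform on the intersection of $\mathcal B$ with the affine space that reproduces the answers. This space is a union of lines $G+\mathbb R\,w\psi$. Conditioned also on the line, $G$ is uniform on a chord of $\mathcal B$. We measure lengths on chords in multiples of $w\psi$.

Let $F$ and $\tilde F=F+\lambda w\psi$ belong to one chord, with roots $\xi$ and $\tilde\xi$. Since $\tilde F(\xi)-\tilde F(\tilde\xi)=\lambda\psi(\xi)w$, we have
$$\|\xi-\tilde\xi-\lambda\psi(\xi)w\|\le\tfrac14\|\xi-\tilde\xi\|.$$
This gives $\|\xi-\tilde\xi\|\le\frac43|\lambda\psi(\xi)|$, and then $|\ell(\xi)-\ell(\tilde\xi)|\ge\frac23|\lambda\psi(\xi)|$. If both maps belong to the event, it follows that $|\lambda|<3\varepsilon^2$.

On a chord of length at least $2\varepsilon$, the event thus has conditional probability at most $3\varepsilon/2$. All shorter chords lie outside $(1-\varepsilon)\mathcal B$, a region of probability at most $N\varepsilon$. □

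Next we construct the perturbations. The *node* of a value query is its point $x$, and the node of a tangent query is $x+u$. We write $z_t$ for the node of query $t$. Put $\ell_{-1}\equiv1$ and define affine functions $\ell_t$ as follows.

- If query $t$ is an adjoint, let $\ell_t=\ell_{t-1}$.
- Otherwise, associate one vector with each of the at most $n-1$ queries $s$ with $t-n<s<t$. This vector is the weight $\sigma$ for an adjoint, and $z_s-z_t$ for a value or tangent. Choose measurably a unit vector $w_t$ orthogonal to all of them, and let $\ell_t(x)=w_t^T(x-z_t)$.

In either case, $\ell_t$ vanishes at all nodes $z_s$ with $t-n<s\le t$. A point is *old at time $t$* if it belongs to a value query with number at most $t-n-1$.

**Lemma 6 (Invisible perturbations)** *Let query $t$ be a value or a tangent. If a scalar function $\phi$ and its gradient vanish at all old points, then adding $w_t\,\ell_{t-1}\,\phi$ to $F$ changes none of the answers $0,\dots,t-1$.*

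**Proof:** Queries at old points are unaffected. Any other query $s<t$ is made at the point $x$ of a value query $s'$ with $t-n\le s'\le s$. Hence $\ell_{t-1}(x)=0$, which settles the case of a value. For a tangent we also have $\ell_{t-1}(x+u)=0$, so the derivative of $\ell_{t-1}\phi$ at $x$ along $u$ vanishes. For an adjoint we have $s>s'\ge t-n$, and therefore $\sigma^Tw_t=0$. □

**Proof of Theorem 4:** By Fubini's theorem we may fix the seed. Let $v(s)$ be the number of the last value query up to $s$, and let $K$ be large. Put $r_t=R_t=1$ for $t<0$. For $t\ge0$, put $R_t=r_{v(t)}$ and
$$r_t=\begin{cases}r_{t-1}&\text{if query $t$ is an adjoint,}\\ e^{-K(t+1)^2}\,r_{t-1}S_t&\text{otherwise,}\end{cases} \tag{5}$$
where $S_t=R_{t-1-n}$ in case (a) and $S_t=\prod_{j\ge1}R_{t-1-jn}^2$ in case (b).

Let $\Omega_t$ be the event that $|\ell_s(x_*)|\ge r_s$ holds for all $s<t$ and fails for $s=t$. On this event, query $t$ is not an adjoint. We construct $\psi_t$ as required by Lemma 5, with $w=w_t$, such that
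$$|\psi_t(x_*)|\ge K^{-2}e^{-C(t+1)^2}\,r_{t-1}S_t\quad\text{on }\Omega_t. \tag{6}$$
Here and below, $C$ depends only on $n$ and $\delta$.

*Case (a).* Write $R=R_{t-1-n}$, and let $k$ be the least integer with $2^kR\ge3n$. By (5), $a_t=-\log r_t$ satisfies $a_t\le2a_{t-1}+K(t+1)^2$. Thus $a_t\le12K2^t$ and $k+1\le CK2^t$.

We treat each possible value of $k$ separately and condition on all blocks except $G_{k,g_k}$. This block remains uniform, because $g_k$ depends only on lower levels. Set
$$\psi_t(x)=\frac{c\,4^{-k}}{(k+1)^2}\;\frac{\chi(2^kx-g_k)\,\ell_{t-1}(x)}{2^{-k}+|\ell_{t-1}(2^{-k}g_k)|}.$$
If the answers call for another $k$, or if $\|2^kx-g_k\|<2n$ at some old point $x$, set $\psi_t=0$ instead. Then $w_t\psi_t$ lies in the unit ball of the block, and Lemma 6 applies.

On $\Omega_t$, every old point has distance at least $R$ from $x_*$, so (4) rules out the second exception. Also by (4), the cutoff equals one at $x_*$, and the last denominator is at most $R+|\ell_{t-1}(x_*)|$. Since $r_{t-1}\le R$ and $2^{-k}\ge R/(6n)$, we obtain
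$$|\psi_t(x_*)|\ge\frac{c\,4^{-k}}{(k+1)^2}\,\frac{r_{t-1}}{2R}\ge\frac{c\,r_{t-1}R}{72n^2(k+1)^2}.$$
This proves (6).

*Case (b).* Let $k=2t+1$ and condition on all blocks except $G_k$. Put $\hat\ell=\ell/(1+|\ell(0)|)$ and
$$\psi_t(x)=c\,e^{-k^2}e^{-x^Tx}\,\hat\ell_{t-1}(x)\prod_{1\le j\le(t-1)/n}\hat\ell_{v(t-1-jn)}(x)^2 .$$
There are at most $k$ affine factors, each bounded by $1+\|x\|$. Hence $w_t\psi_t$ lies in the unit ball of the block.

The number $s$ of an old value query satisfies $t-1-(j+1)n<s\le t-1-jn$ for some $j\ge1$. Then $\ell_{v(t-1-jn)}$ vanishes at its point, so Lemma 6 applies. Finally, $|\ell_s(x_*)|\ge r_s$ implies $|\hat\ell_s(x_*)|\ge r_s/3$, which proves (6).

*Probability of failure.* For large $K$, the right side of (6) is at least $r_t/\varepsilon_t^2$ with $\varepsilon_t=e^{-K(t+1)^2/4}$. The blocks used have dimension at most $n(2t+2)^n$. Lemma 5, summed over the values of $k$, yields
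$$\sum_t\Pr(\Omega_t)\le\sum_tCK2^t\bigl(n(2t+2)^n+2\bigr)\varepsilon_t\longrightarrow0\qquad(K\to\infty).$$
Almost surely there is therefore an integer $K$ for which no $\Omega_t$ occurs. Since $\ell_{t_i}(x_i)=0$, we then have $\|x_i-x_*\|\ge r_{t_i}$ for all $i$.

*Growth of $a_t=-\log r_t$.* Up to a term $O((t+1)^2)$, equation (5) bounds $a_t-a_{t-1}$ by
$$a_{t-1-n}\quad\text{in case (a)},\qquad 2\sum_{j\ge1}a_{t-1-jn}\quad\text{in case (b)}.$$
For type $(p,q)$, put $m=\lfloor n/b\rfloor$ and $\alpha_i=a_{bi}$. Exactly $p+1$ of the queries $bi<t\le b(i+1)$ are not adjoints. For these, $R_{t-1-jn}\ge r_{b(i-jm)}$. Up to a term $O((i+1)^2)$, this bounds $\alpha_{i+1}-\alpha_i$ by
$$(p+1)\,\alpha_{i-m}\quad\text{in case (a)},\qquad 2(p+1)\sum_{j\ge1}\alpha_{i-jm}\quad\text{in case (b)}.$$

Each of the four inequalities has the form $y_t\le\sum_{j\ge1}c_jy_{t-j}+O((t+1)^2)$, with $y_t=0$ for $t<0$. Here $c_j\ge0$, and $\sum_j c_j\varrho^{-j}=1$ for the asserted $\varrho$. Thus $\max_{s\le t}y_s\varrho^{-s}$ grows by $O((t+1)^2\varrho^{-t})$ in step $t$ and remains bounded. □

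### 2.3 A method with prescribed step lengths

Let $P=p+1$ and split $n=d+k$, with $d\ge1$ and with $k=0$ if $q=0$. For $k\ge1$ put $D=P\lceil k/q\rceil$, and otherwise put $D=0$. Choose $\mu>1$ such that, with $\theta=2\mu^{-p}-1$,
$$\mu^d(\mu-1)<\theta\qquad\text{and, if }k\ge1,\qquad\mu^{D-1}(\mu^2-1)<\theta. \tag{7}$$
In this section the index $t$ counts only values and tangents. For $k=0$, everything concerning adjoints is omitted. For $p=q=0$, the algorithm is a secant method with enforced general position, and its order is classical.

**Algorithm 7** *Evaluate $F$ at a starting point $\bar x\ne x_*$. Put $T=d+D$, $\zeta_0=\dots=\zeta_T=\bar x$, and $h_t=\|F(\bar x)\|^{\mu^{t-T}/2}$ for $t\in\mathbb Z$. For $t=0,1,\dots$:*

1. *Let the columns of $V_t$ be the $k$ latest weights $\sigma$, or all of them if fewer exist. Let $W_t$ hold the corresponding vectors $F'(x)^T\sigma$. Choose a unit vector $u_t$ orthogonal to the columns of $W_t$ and to the $d-1$ latest $u_s$. Set $z_t=\zeta_t+h_tu_t$.*
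2. *If $P$ divides $t$, set $x=z_t$ and $f_t=F(x)$, and evaluate $q$ adjoints at $x$. Each new weight is a unit vector orthogonal to the $k-1$ latest weights and the $d$ latest $f_s$. If $P$ does not divide $t$, set $f_t=F(x)+F'(x)(z_t-x)$.*
3. *If $t\ge T$, solve $f_t=\sum_{s=t-d}^{t-1}\gamma_sf_s+V_t\beta$ for $\gamma$ and $\beta$, and set*
$$\bar z=\frac{z_t-\sum_s\gamma_sz_s}{1-\sum_s\gamma_s}.$$
*Let $\zeta_{t+1}$ be the orthogonal projection of $\bar z$ onto the affine space*
$$\{z:\ V_{t+1}^Tf_t+W_{t+1}^T(z-z_t)=0\}. \tag{8}$$

Each choice of a unit vector involves at most $n-1$ conditions. With the initial evaluation regarded as an extra iteration, the method has type $(p,q)$.

**Theorem 8** *Suppose Assumption 2 and (7) hold, and $\bar x$ is sufficiently close to $x_*$. Then Algorithm 7 is well defined and $\|z_t-x_*\|\le2h_t$ for all $t\ge0$. Hence its r-order is at least $\mu^P$.*

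**Proof:** For a small fixed $\eta\le1$, we show by induction that $\|\zeta_s-x_*\|\le\eta h_s$. This holds for $s\le T$, since $\|\bar x-x_*\|=O(h_T^2)$. Assume it for all $s\le t$, where $t\ge T$. Then $\|z_s-x_*\|\le2h_s$. As $h_{s-p}^2=h_s^{1+\theta}$ with $0<\theta\le1$, we get
$$f_s=J(z_s-x_*)+O(h_s^{1+\theta}). \tag{9}$$
Define
$$\omega_t=h_{t-d}^\theta+h_{t-D}^\theta\,h_{t-1}/h_t,$$
omitting the second term if $k=0$. By (7), there is an $\epsilon>0$ with $h_t\omega_t\le2h_t^{\epsilon}\,h_{t+1}$.

We claim that
$$V_t^Tf_s=O(h_s\omega_t)\qquad(t-d\le s\le t). \tag{10}$$
The matrix $V_t$ has $k$ orthonormal columns. Each column $\sigma$ was used at a point $z_r$ with $t-D\le r<t$. Let $w=F'(z_r)^T\sigma=J^T\sigma+O(h_r)$. If $s\le r$, then $\sigma^Tf_s=0$ by step 2. If $s>r$, then $\sigma$ is also a column of $V_s$, so $w^Tu_s=0$. Two cases remain.

- For $s>T$, (8) gives $\sigma^Tf_{s-1}+w^T(z_s-z_{s-1})=0$. With (9), this yields $\sigma^Tf_s=O(h_rh_{s-1}+h_{s-1}^{1+\theta})$.
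- For $s\le T$, we have $z_s=\bar x+h_su_s$, and thus $\sigma^Tf_s=O(h_T^2+h_rh_s+h_s^{1+\theta})$.

Both bounds are $O(h_{t-D}^\theta h_{s-1})$. Since $h_{s-1}/h_s$ increases with $s$, (10) follows.

By (9), the matrix $Y$ with columns $f_s/h_s$, $t-d\le s<t$, equals $J[u_{t-d},\dots,u_{t-1}]+O(\eta+h_0^\theta)$. These vectors $u_s$ are orthonormal, and $V_t^TY=O(\omega_t)$. For small $\eta$ and $h_0$, the square matrix $[Y,V_t]$ therefore has a uniformly bounded inverse. It follows that $\gamma_s=O(h_t/h_s)$, and in particular $\sum|\gamma_s|\le1/2$.

Now (10) gives $\beta=V_t^T(f_t-\sum\gamma_sf_s)=O(h_t\omega_t)$. By (9),
$$\Bigl(1-\sum_s\gamma_s\Bigr)J(\bar z-x_*)=V_t\beta+O(h_th_{t-d}^\theta)=O(h_t\omega_t).$$
The point $x_*$ satisfies the equations in (8) up to $O(h_t^{1+\theta}+h_{t+1-D}h_t)=O(h_t\omega_t)$. The singular values of $W_{t+1}=J^TV_{t+1}+O(h_0)$ are bounded below, so $x_*$ lies within $O(h_t\omega_t)$ of the space (8). Since the projection is non-expansive,
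$$\|\zeta_{t+1}-x_*\|=O(h_t\omega_t)=O(h_0^\epsilon\,h_{t+1}).$$
This is at most $\eta h_{t+1}$ when $h_0$ is small. □

**Proof of Theorem 3:** Apply Theorem 4 in case (a). By Fubini's theorem, for every method and every $\delta$, some $F\in\mathcal F_\delta$ obeys its bounds for almost every seed. Thus
$$\mathcal E_n\le\rho_n\qquad\text{and, for }n\ge b,\qquad\mathcal R_n\le\varrho(\lfloor n/b\rfloor,p+1).$$
The last number tends to one, which gives the upper bound in (2). Theorem 8 with $p=q=0$ admits every $\mu\in(1,\rho_n)$. This proves (i).

For the lower bound in (2), fix $0<c<2^{-q/b}$ and define $\mu$ by $\mu^{Pn/b}(\mu-1)=c$. As $n\to\infty$, we have $\mu\to1$, $\theta\to1$ and $1/\log\mu=o(n)$. If $q=0$, then (7) holds with $d=n$ for large $n$. Otherwise take
$$d=\Bigl\lfloor\frac{Pn}{b}+\frac{q\log2}{b\log\mu}\Bigr\rfloor,\qquad\text{so that}\qquad D=\frac{Pn}{b}-\frac{P\log2}{b\log\mu}+O(1).$$
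Then $1\le d<n$ for large $n$, and both left sides in (7) tend to $2^{q/b}c<1$. Theorem 8 yields
$$\mathcal R_n^{n/b}(\mathcal R_n-1)\ge\mu^{Pn/b}(\mu^P-1)\ge Pc,$$
which proves (2).

Finally, (2) shows that $y=(n/b)\log\mathcal R_n$ satisfies $y+\log y=\log n+O(1)$. This gives (3). □

The last argument also applies to $\varrho(\lfloor n/b\rfloor,p+1)$ in case (b). Hence (3) remains true if $\mathcal F_\delta$ is restricted to entire maps.

### 2.4 ATR1 updates orthogonal to the residuals

Algorithm 7 fixes its speed in advance. We now obtain the expansion (3) with unmodified quasi-Newton steps and without any independence assumption.

Let $m=\lceil n/b\rceil$ and fix a cycle length $N>m$. Besides $A$, we keep a positive definite matrix $M$ and an orthogonal projector $\Pi$. The *direct update* with a unit vector $u$ and a response $y$ consists of the successive assignments
$$M\leftarrow M+uu^T,\qquad A\leftarrow A+\Pi\,(y-Au)\,u^TM^{-1}. \tag{11}$$
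Apart from $\Pi$, this is recursive least squares, a regularized form of the projected update in [GS78]. Tracking $\det M$ is a standard tool for least squares, see [LW82]. Optimizing a cycle length goes back to [Bre73].

**Algorithm 9 (One cycle)** *Given $x_0$ and $A$, write $f_j=F(x_j)$. Put $\varepsilon=\|f_0\|$, $\tau=\varepsilon|\log\varepsilon|$, $M=\tau^2I$ and $\Pi=I$. For $j=0,\dots,N-1$, perform the following steps, skipping all further products once the cycle has used $n-m$ of them. 'Earlier' refers to the current cycle.*

1. *Repeat $q$ times: choose a unit vector $\sigma$ orthogonal to $f_0,\dots,f_j$, to the earlier weights, and to the earlier tangents $F'(x)u$. Apply (1) at $x_j$ and set $\Pi\leftarrow\Pi-\sigma\sigma^T$.*
2. *Repeat $p$ times: choose a unit vector $u$ orthogonal to the directions of all earlier direct updates and to the earlier adjoints $F'(x)^T\sigma$. Apply (11) with $y=F'(x_j)u$.*
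3. *Set $s_j=-A^{-1}f_j$ and $x_{j+1}=x_j+s_j$. Apply (11) with $u=s_j/\|s_j\|$ and $y=(f_{j+1}-f_j)/\|s_j\|$.*

*The next cycle starts from $x_N$ with the current $A$. The iteration stops if it hits the root.*

Since $m(b-1)\ge n-m$, all $n-m$ products are used while $j<m$. Each choice in steps 1 and 2 thus involves at most $n-1$ conditions. We write $E=A-J$, and $E_0$ for its value at the start of the cycle.

**Lemma 10 (Progress in one cycle)** *Under Assumption 2, let $\|E_0\|$ and $\|x_0-x_*\|$ be sufficiently small. Then the cycle is well defined, $\|f_{j+1}\|\le\|f_j\|/2$, and at every stage*
$$E=\Pi E_0Q+O(1/|\log\varepsilon|),\qquad Q=\tau^2M^{-1}\preceq I. \tag{12}$$
*Unless the root is hit,*
$$\|f_{N-1}\|\,\|f_N\|\le C\varepsilon^2\tau^{N-m}. \tag{13}$$

**Proof:** As long as $\|x_j-x_*\|\le\|x_0-x_*\|$, every direct update has $y=Ju+\nu$ with $\nu=O(\varepsilon)$. After (1) we have $\sigma^TE=O(\varepsilon)$, and later updates in the cycle leave this row unchanged. Hence $(I-\Pi)E=O(\varepsilon)$. Moreover,
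$$\Pi EM=\Pi\Bigl(\tau^2E_0+\sum\nu u^T\Bigr),$$
where the sum runs over the direct updates so far. Indeed, (11) adds $\Pi\nu u^T$ to the left side, and step 1 multiplies both sides from the left by $I-\sigma\sigma^T$.

We have $\|M^{-1/2}\|\le1/\tau$ and $\|M\|=O(1)$, and $\|M^{-1/2}u\|\le1$ for every direction already used. This proves (12) and
$$\|EM^{1/2}\|=O(\tau). \tag{14}$$
By (12), $E$ stays small. The next step is therefore well defined, has length comparable to $\|f_j\|$, and at least halves both the error and the residual. This closes the induction.

To prove (13), we estimate the final value of $\Delta=\det(M/\tau^2)$ from both sides. Let the cycle use $k$ adjoints and $l$ tangents, so that $n-k=m+l$.

*Lower estimate.* A direct update multiplies $\Delta$ by $1+u^TM^{-1}u$, with $M$ taken before the update. In step 2, this factor is $1+\tau^{-2}$. In step 3, we have
$$f_{j+1}/\|s_j\|=-Eu+\nu, \tag{15}$$
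so (14) gives $\|f_{j+1}\|/\|f_j\|\le C\tau(1+u^TM^{-1}u)^{1/2}$. Multiplying all factors yields
$$\Delta\ge C^{-1}\tau^{-2(N+l)}\,\|f_N\|^2/\varepsilon^2. \tag{16}$$

*Upper estimate.* Let $V$ hold all $k$ weights. The orthogonality conditions give $V^TJu=O(\varepsilon)$ for every direction from step 2. A weight chosen in iteration $j$ or later is orthogonal to $f_j$. For a weight chosen before iteration $j$, (15) gives $\sigma^Tf_j=O(\varepsilon\|f_{j-1}\|)$. With $f_{-1}=f_0$, it follows that
$$V^TJs_j=V^T(f_{j+1}-f_j)+O(\varepsilon\|s_j\|)=O(\varepsilon\|f_{j-1}\|).$$

Let $U$ hold all $N+l$ directions. Let $\Lambda\preceq I$ be diagonal, with entry $\|f_j\|/\|f_{j-1}\|$ for the step $s_j$ and entry one for a tangent. Then $V^TJU\Lambda=O(\varepsilon)$. The bounded matrix $U\Lambda$ is thus within $O(\varepsilon)$ of a matrix with range in $\ker V^TJ$, a space of dimension $m+l$. All but $m+l$ of its singular values are therefore $O(\tau)$, and
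$$\Delta=\det(I+\tau^{-2}U^TU)\le\frac{\det\bigl(I+\tau^{-2}(U\Lambda)^TU\Lambda\bigr)}{(\det\Lambda)^2}\le C\tau^{-2(m+l)}\frac{\varepsilon^2}{\|f_{N-1}\|^2}.$$
Comparison with (16) proves (13). □

**Theorem 11 (Superlinear convergence and r-order)** *Under Assumption 2, let the initial point and matrix be sufficiently close to $x_*$ and $J$. Then repeated cycles of Algorithm 9 either hit $x_*$ or converge to it q-superlinearly, with r-order at least*
$$\Bigl(1+\frac{N-m}{2}\Bigr)^{1/N}.$$
*For fixed $p,q$, $n\to\infty$ and $N=m+\lceil m/\log m\rceil$, the logarithm of this number has the expansion (3).*

**Proof:** Let $\kappa=1+(N-m)/2$, and let $a_c=|\log\varepsilon|$ in cycle $c$. By (13),
$$a_{c+1}\ge\kappa a_c-C\log a_c .$$
For large $a_0$, the $a_c$ grow at least geometrically, so $\sum1/a_c=O(1/a_0)$. By (12), the matrix error then stays small, and Lemma 10 applies to every cycle. Since $\sum(\log a_c)/a_c$ converges, $a_c/\kappa^c$ is bounded away from zero. This proves the r-order. The expansion follows by substituting $N$.

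For superlinear convergence we adapt the Frobenius norm argument of [BDM73]. Let $E_c$ be the initial error and $Q_c$ the final $Q$ of cycle $c$. By (12),
$$\|E_{c+1}\|_F\le\|E_cQ_c\|_F+C/a_c\le\|E_c\|_F+C/a_c .$$
Hence $\|E_c\|_F$ and $\|E_cQ_c\|_F$ converge to the same limit. Every $Q$ of the cycle satisfies $(I-Q)^2\preceq I-Q\preceq I-Q_c\preceq I-Q_c^2$. Therefore
$$\|E_c(I-Q)\|_F^2\le\|E_c\|_F^2-\|E_cQ_c\|_F^2\to0 .$$
Each step direction $u$ of the cycle has $\|Q_cu\|\le\tau$, so $E_cQu=E_cQ_cu+o(1)\to0$. Now (12) and (15) give $\|f_{j+1}\|/\|s_j\|\to0$, which is q-superlinear convergence. □

## 3 Implementation and numerical values

With updated QR factorizations of $A$, $M$ and the lists of vectors in steps 1 and 2, Algorithm 9 needs $O(n^2)$ operations per query. It performs up to $b$ rank-1 updates of $A$ per iteration, where (A) and (B) perform one. Its higher order is therefore relevant mainly when evaluations dominate the cost.

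Table 1 evaluates the proved bounds. It reports no experiments, and we have not analyzed rounding errors.

Table 1: Values of $\rho-1$ attained by Theorem 8 and permitted by Theorem 4 in case (a)

| $n$ | 10 | 100 | 1000 |
|---|---|---|---|
| $\rho_n-1$ | 0.184 | 0.0343 | 0.00526 |
| type $(0,1)$, attained | 0.236 ($k=4$) | 0.0528 ($k=43$) | 0.0088 ($k=460$) |
| type $(0,1)$, upper limit | 0.286 | 0.0585 | 0.0094 |
| type $(1,1)$, attained | 0.392 ($k=2$) | 0.0878 ($k=28$) | 0.0140 ($k=300$) |
| type $(1,1)$, upper limit | 0.544 | 0.0963 | 0.0149 |

The guarantee of Theorem 11 is weaker and falls below $\rho_n$ in small dimensions. For $n=1000$, it gives $\rho-1\ge0.0066$ for type $(0,1)$ with $N=650$, and $\rho-1\ge0.0091$ for type $(1,1)$ with $N=444$.

## 4 Conclusion

For problems with Lipschitz Jacobian, no mixture of values, tangents and adjoints in the sense of Definition 1 can guarantee an order above $\rho_n$ per evaluation. Per iteration, the efficiency $\log\rho_n$ established for adjoint based updates can be multiplied asymptotically by $1+p+q$, and by no more. Neither randomization nor analyticity changes this factor, and the limit holds for almost every map from the two distributions of Section 2.2.

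For $q\ge1$, the two sides of (2) differ by the factor $2^{q/b}<2$. The exact constant, which would determine the third term in (3), remains open.

## References

[BDM73] C. G. Broyden, J. E. Dennis, and J. J. Moré. On the local and superlinear convergence of quasi-Newton methods. *J. Inst. Math. Appl.*, 12:223–245, 1973.

[Bre73] R. P. Brent. Some efficient algorithms for solving systems of nonlinear equations. *SIAM J. Numer. Anal.*, 10:327–344, 1973.

[BWW73] R. P. Brent, S. Winograd, and P. Wolfe. Optimal iterative processes for root-finding. *Numer. Math.*, 20:327–341, 1973.

[Cas26] R. A. Castro Marín. Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations. arXiv:2611.08801, 2026.

[DEM26] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

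[GS78] D. M. Gay and R. B. Schnabel. Solving systems of nonlinear equations by Broyden's method with projected updates. In *Nonlinear Programming 3*, pages 245–281. Academic Press, 1978.

[GSW08] A. Griewank, S. Schlenkrich, and A. Walther. Optimal r-order of an adjoint Broyden method without the assumption of linearly independent steps. *Optim. Methods Softw.*, 23:215–225, 2008.

[Jan79] J. Jankowska. Theory of multivariate secant methods. *SIAM J. Numer. Anal.*, 16:547–562, 1979.

[LW82] T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*, 10:154–166, 1982.

[NO85] J. Nocedal and M. L. Overton. Projected Hessian updating algorithms for nonlinearly constrained optimization. *SIAM J. Numer. Anal.*, 22:821–850, 1985.

[OR70] J. M. Ortega and W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.

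[SGW06] S. Schlenkrich, A. Griewank, and A. Walther. Local convergence analysis of TR1 updates for solving nonlinear equations. MATHEON Preprint 337, 2006.

[SGW10] S. Schlenkrich, A. Griewank, and A. Walther. On the local convergence of adjoint Broyden methods. *Math. Program.*, 121:221–247, 2010.

[Wol59] P. Wolfe. The secant method for simultaneous nonlinear equations. *Comm. ACM*, 2(12):12–13, 1959.

[Woz74] H. Woźniakowski. Maximal stationary iterative methods for the solution of operator equations. *SIAM J. Numer. Anal.*, 11:934–949, 1974.
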